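# Convex Gauges on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

The Minkowski functional turns a Euclidean convex body into a Lipschitz convex function, so every such body is described by a convex constraint that satisfies Slater's condition. Hu, Wang and Abernethy showed that this functional can be non-convex on a Hadamard manifold. We ask whether any convex function can take its place, and find that the answer depends on the regularity required. A Hölder continuous convex gauge always exists, and we give one in closed form. In the hyperbolic plane, the optimal exponent is exactly $\pi^2/(\pi^2+\ell^2)$, where $\ell$ is the length of the longest boundary segment. In hyperbolic space, a Lipschitz gauge exists if and only if the diameters of the caps of the body satisfy a Dini condition. This excludes all polytopes and some strictly convex bodies. A description by uniformly smooth convex constraints exists if and only if the body is uniformly convex of order four. As applications, we raise the lower bound on the self-concordant barrier parameter of a hyperbolic triangle from $\Omega(\ell)$ to the optimal $\Omega(\ell^2)$, and obtain an $O(t^{-2})$ rate for Riemannian Frank-Wolfe without strong convexity.

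## 1 Introduction

Convex optimization passes freely between convex sets and convex functions. If a convex body $\mathcal K\subset\mathbb R^n$ contains the ball of radius $r$ around the origin, its Minkowski functional
$$\gamma_{\mathcal K}(x)=\inf\{\lambda>0: x\in\lambda\mathcal K\}$$
is convex and $1/r$-Lipschitz. Hence $\mathcal K$ is given by the strictly feasible convex constraint $\gamma_{\mathcal K}\le1$, and the sets $(1-\delta)\mathcal K$ exhaust it by convex subsets.

Hu et al. (2023) developed projection-free online learning on Hadamard manifolds. Their motivating feasible sets have the form
$$\mathcal K=\{x:\max_i h_i(x)\le0\},\tag{1}$$
with each $h_i$ geodesically convex. They also showed that in the hyperbolic plane, neither $(1-\delta)\mathcal K$ nor the Minkowski functional needs to be convex. These counterexamples concern one particular formula, which suggests a question:

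> *Which convex bodies have a convex gauge at all, and how regular can it be?*

By a gauge we mean a convex function that equals $0$ at a given interior point and $1$ on the boundary. Having a Lipschitz gauge is equivalent to having a description (1) with a strictly feasible point. The distance to $\mathcal K$ does not give such a description, since it vanishes on the interior.

**Table 1:** Main results. In Euclidean space, every convex body has all three kinds of description.

| Description | Hyperbolic space | Variable curvature |
|---|---|---|
| Hölder gauge | always; optimal exponent $\frac{\pi^2}{\pi^2+\ell^2}$ in $\mathbb H^2$, Thm. 3 | always, Thm. 2 |
| Lipschitz gauge | iff the caps satisfy a Dini condition, Thm. 4 | if $\sec\le-a^2$, forces modulus of convexity $\ge e^{-C/\ell^2}$, Thm. 1 |
| smooth constraints | iff the modulus of convexity is $\ge c\ell^4$, Thm. 6 | if $\sec\le-a^2$, forces modulus $\ge c\ell^4$, Thm. 6 |

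Table 1 collects the answers. In more detail:

- We construct an explicit Hölder gauge for every convex body in a Hadamard manifold. Its exponent is optimal in terms of the radius and the lower curvature bound. We also find the optimal exponent of each convex body in $\mathbb H^2$.
- We characterize the bodies in $\mathbb H^n$ that have a Lipschitz gauge, with dimension-free upper and lower bounds on the best Lipschitz constant. A boundary shaped like the graph of $e^{-|t|^{-q}}$ is allowed exactly when $q<2$.
- In strictly negative curvature, smooth convex functions satisfy a quartic strengthening of quasi-convexity. On $\mathbb H^n$, this characterizes the bodies cut out by uniformly smooth convex constraints.
- The optimal barrier parameter of a hyperbolic triangle with longest side $\ell$ is $\Theta(1+\ell^2)$. The previous lower bound was linear in $\ell$ (Criscitiello et al., 2026).

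There are two main difficulties.

The first is that the obstructions must apply to all convex functions, which may be non-smooth and need not share any symmetry of the body. We subtract from the gauge's complement a multiple $\lambda$ of a distance-like function. The resulting maximum values satisfy a discrete heat inequality in the time $\log\lambda$, and its rate of decay gives the sharp exponent.

The second is that constructions cannot rely on affine functions. The natural substitute, the hyperbolic sine of the distance to a supporting hyperplane, is convex where we need concavity. We correct it separately at each dyadic depth, at a cost determined by the diameter of the corresponding cap.

## 2 Related Work

### 2.1 Gauges and Barriers in Optimization

**Projection-free methods.** Levy and Krause (2019) use a smooth convex defining function of the feasible set, and Mhammedi (2022) uses its Minkowski functional. On manifolds, Weber and Sra (2023) prove an $O(1/t)$ rate for Riemannian Frank-Wolfe (RFW). Scieur et al. (2023) study faster rates over strongly convex sets and show that smooth, strongly convex functions have strongly convex sublevel sets. We assume no strong convexity. Our passage from uniform convexity to a rate follows Kerdreux et al. (2021).

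**Self-concordant barriers.** Hirai et al. (2023) extend interior-point methods to manifolds and establish self-concordance of the squared distance. Criscitiello et al. (2026) prove that every barrier of an equilateral hyperbolic triangle with side $\ell$ has parameter at least $\ell/12-1/6$. They also observe that on a half-plane, a convex function of the distance to the boundary cannot increase towards the boundary.

### 2.2 Convex Sets and Functions on Manifolds

**Restrictions imposed by curvature.** Kristály et al. (2016) discuss the absence of affine functions. Criscitiello and Boumal (2023, Prop. 55) show that a $C^3$ convex function on $\mathbb H^n$ has zero gradient wherever its whole Hessian vanishes.

Closest to our obstructions is the key lemma of Lytchak and Petrunin (2022): along a geodesic in a convex set, the tangent cones are parallel and constrained by the Jacobi operator. Applied to an epigraph, it also yields the qualitative fact that a Lipschitz gauge excludes boundary segments in negative curvature. It gives no modulus, exponent or converse.

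Alexander and Bishop (1974) study when a given smooth filtration consists of the sublevel sets of a convex function. A short note of Kleinjohann (1982), which we have not been able to consult, also concerns convex sets and sublevel sets.

**Exhaustion functions.** Our Hölder gauge is modeled on the bounded plurisubharmonic exhaustion functions of Diederich and Fornæss (1977a). In this analogy, hyperbolic polygons play the role of their worm domains (1977b), whose optimal exponent was computed by Liu (2019). The comparison inequalities in Lemmas 2 and 8 are standard (Alexander and Bishop, 2003), and we include proofs for completeness.

## 3 Preliminaries and Assumptions

**Hadamard manifolds.** Throughout, $\mathcal M$ is a Hadamard manifold of dimension $n\ge2$, and convexity means geodesic convexity. We write $[x,y]$ for a geodesic segment, $\operatorname{mid}(x,y)$ for its midpoint, and $\mathbb B_p(R)$ for a closed ball. Primes on a function on $\mathcal M$ denote derivatives along a unit-speed geodesic. A function is $L$-smooth if its gradient is $L$-Lipschitz.

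We use these standard facts (Bačák, 2014): the distance is jointly convex, $(\frac12d(q,\cdot)^2)''\ge1$, and $\operatorname{Exp}_x^{-1}$ is $1$-Lipschitz. Finite convex functions on $\mathcal M$ are locally Lipschitz (Greene and Wu, 1973).

**Hyperbolic space.** The space $\mathbb H^n$ has curvature $-1$. Convex sets are Euclidean convex sets in the Klein model, so a convex body has a totally geodesic supporting hyperplane $H$ at each boundary point. Let $S_H$ be the hyperbolic sine of the signed distance to $H$, positive on the side of the body. Both $S_H$ and $\cosh d(q,\cdot)$ are linear in the hyperboloid model, so both satisfy $f''=f$.

**Assumption 1.** The sectional curvature is at least $-b^2$, where $b>0$.

**Assumption 2.** The sectional curvature is at most $-a^2$, where $a>0$.

**Assumption 3.** The set $\mathcal K\subseteq\mathbb B_p(R)$ is compact and convex, and $p$ is an interior point. We write $\rho(y)=d(y,\partial\mathcal K)$ for $y\in\mathcal K$, and $r=\rho(p)$.

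Assumption 3 is in force whenever $\mathcal K$ appears. On $\mathbb H^n$ we take $a=b=1$.

**Definition 1.** A *gauge* is a continuous convex function $g:\mathcal K\to[0,1]$ with $g(p)=0$ and $g=1$ on $\partial\mathcal K$. Let $\Lambda(\mathcal K)\in(0,\infty]$ be the infimum of the Lipschitz constants of gauges. Let $\alpha(\mathcal K)$ be the supremum of those $\beta\le1$ for which a $\beta$-Hölder gauge exists.

**Definition 2.** A *Slater description* is a convex $h:\mathcal M\to\mathbb R$ with $\mathcal K=\{h\le0\}$ and $h(p)<0$.

Under Assumption 2, a *smooth description* is a possibly infinite family of convex $h_i:\mathcal M\to\mathbb R$ with $\mathcal K=\bigcap_i\{h_i\le0\}$ and $h_i(p)\le-1$. We require all $h_i$ to be $G$-Lipschitz and $L$-smooth on $\mathbb B_p(R+1/a)$, for common constants $G$ and $L$.

After scaling, any finite system (1) of $C^2$ convex constraints that is strictly feasible at $p$ is a smooth description.

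**Definition 3.** For $0<\ell\le\operatorname{diam}\mathcal K$, the *modulus of convexity* is
$$\delta_{\mathcal K}(\ell)=\min\{\rho(\operatorname{mid}(x,y)):x,y\in\mathcal K,\ d(x,y)=\ell\}.$$

**Lemma 1.** (Proof in Appendix A.1) $\mathcal K$ has a Slater description if and only if $\Lambda(\mathcal K)<\infty$.

## 4 Warm-up: the Main Idea

Negative curvature pulls midpoints closer to a segment than convexity alone predicts.

**Lemma 2.** (Proof in Appendix A.2) Under Assumption 2, let $\Gamma$ be a segment and $S=\frac1a\sinh(a\,d(\cdot,\Gamma))$. For all $y,z$,
$$S(\operatorname{mid}(y,z))\le\frac{S(y)+S(z)}{2\cosh(a\,d(y,z)/2)}.\tag{2}$$

On $\mathbb H^n$, the function $S_H$ satisfies (2) with equality.

Let $u\ge0$ be continuous and concave on $\mathcal K$, for example $u=1-g$ for a gauge $g$. For $\lambda>0$, define
$$P_\lambda=u-\lambda S,\qquad V(\lambda)=\max_{\mathcal K}P_\lambda,\qquad\lambda_0=\frac{a}{2\sinh aR}.$$
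Concavity and (2) give
$$P_{A\lambda}(\operatorname{mid}(y,z))\ge\tfrac12\big(P_\lambda(y)+P_\lambda(z)\big)\qquad\text{whenever }1\le A\le\cosh\tfrac{a\,d(y,z)}2.\tag{3}$$

Suppose $\Gamma\subset\partial\mathcal K$ and $g$ is Lipschitz. Then the penalty is exact: $V(\lambda)=0$ for large $\lambda$. But apply (3) to a maximizer $y$ and the endpoint $z$ of $\Gamma$ farther from it. Multiplying $\lambda$ by a fixed $A>1$ then costs at most half of $V$, so $V$ never reaches zero. The next theorem quantifies this contradiction.

**Theorem 1.** (Proof in Appendix A.3) Under Assumption 2, let $u:\mathcal K\to[0,\infty)$ be concave and $G$-Lipschitz, with $u(p)\ge1$ and $G\ge1/R$. If $x,y\in\mathcal K$ and $d(x,y)=\ell>0$, then
$$u(\operatorname{mid}(x,y))\ge\tfrac18\,(G/\lambda_0)^{-\log2/\log\cosh(a\ell/4)}.$$
In particular, if $\mathcal K$ has a Slater description, then $\delta_{\mathcal K}(\ell)\ge e^{-C/\ell^2}$ for some constant $C$.

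Thus no hyperbolic polytope has a description (1) that satisfies Slater's condition.

**Corollary 1.** (Proof in Appendix A.3) Under Assumption 2, let $f:\mathcal M\to\mathbb R$ and $\mathcal C\subset\mathcal M$ be convex. If $\inf_{\mathcal C}f>\inf_{\mathcal M}f$, then $f$ has at most one minimizer on $\mathcal C$.

Keeping track of position along $\Gamma$ turns (3) into a heat inequality and gives the sharp decay rate.

**Lemma 3.** (Proof in Appendix A.4) Under Assumption 2, let $\Gamma\subset\mathcal K$ have length $\ell>0$, and let $\mu>\pi^2/(a\ell)^2$. There is $c=c(a,\ell,R,\mu)>0$ such that every continuous concave $u\ge0$ with $u(p)\ge1$ satisfies $V(\lambda)\ge c\lambda^{-\mu}$ for all $\lambda\ge\lambda_0$.

## 5 Convex Bodies with a Hölder Gauge

We begin with a construction that works for every convex body.

**Theorem 2.** (Proof in Appendix B.1) Under Assumption 1, let $\alpha=\pi^2/(\pi^2+4b^2R^2)$. The function
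$$u(y)=\big(\sinh b\rho(y)\big)^{\alpha}\Big(\cos\frac{\pi\,d(p,y)}{2R}\Big)^{1-\alpha}$$
is concave on $\mathcal K$. Moreover, $g=\max\{0,1-u/u(p)\}$ is a gauge with
$$|g(x)-g(y)|\le2\big(d(x,y)/r\big)^{\alpha}.$$

The sets $\{g\le1-\delta\}$ are therefore convex substitutes for $(1-\delta)\mathcal K$. The best exponent for an individual body depends on its flat pieces.

**Theorem 3.** (Proof in Appendix B.2)

1. Under Assumption 2, if $\partial\mathcal K$ contains a segment of length $\ell$, then $\alpha(\mathcal K)\le\pi^2/(\pi^2+a^2\ell^2)$.
2. If $\mathcal K\subset\mathbb H^n$ and every face $\mathcal K\cap H$ lies in a ball of radius $D/2$, then $\alpha(\mathcal K)\ge\pi^2/(\pi^2+D^2)$.

In particular, if $\mathcal K\subset\mathbb H^2$ and its longest boundary segment has length $\ell\ge0$, then
$$\alpha(\mathcal K)=\frac{\pi^2}{\pi^2+\ell^2}.$$

**Remark 1.** In constant curvature $-b^2$, cut $\mathbb B_p(R)$ by a hyperplane passing close to $p$. The boundary then contains a segment of length close to $2R$, so the exponent in Theorem 2 cannot be improved.

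The exponent also determines the price of restoring Slater's condition by slightly enlarging the set.

**Corollary 2.** (Proof in Appendix B.3) Let $\mathcal K\subset\mathbb H^2$ have longest boundary segment of length $\ell$. Let $G(\epsilon)$ be the infimum of the Lipschitz constants of convex $h:\mathbb H^2\to\mathbb R$ satisfying
$$h(p)\le-1,\qquad\mathcal K\subseteq\{h\le0\}\subseteq\{d(\cdot,\mathcal K)\le\epsilon\}.$$
Then $G(\epsilon)=\epsilon^{-\ell^2/(\pi^2+\ell^2)+o(1)}$ as $\epsilon\to0$.

We next turn to interior-point methods. A *$\theta$-barrier* is a $C^3$ function $F$ on $\operatorname{int}\mathcal K$ that has positive definite Hessian, tends to $+\infty$ at the boundary, and satisfies
$$|\nabla^3F(u,v,w)|\le2\|u\|_F\|v\|_F\|w\|_F,\qquad dF(v)^2\le\theta\|v\|_F^2.$$
Here $\|v\|_F^2=\nabla^2F(v,v)$.

**Corollary 3.** (Proof in Appendix B.4) Under Assumption 2, if $\partial\mathcal K$ contains a segment of length $\ell>0$, then every $\theta$-barrier satisfies
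$$\theta\ge1+a^2\ell^2/\pi^2.$$
Conversely, a polytope $\mathcal K\subset\mathbb H^n$ with $m$ facets has a barrier with $\theta=25m(1+4R^2)$. The optimal parameter of a hyperbolic triangle with longest side $\ell$ is thus $\Theta(1+\ell^2)$.

The lower bound uses self-concordance only along geodesics.

## 6 Convex Bodies with a Lipschitz Gauge

For $\mathcal K\subset\mathbb H^n$ and a supporting hyperplane $H$, define the dyadic caps
$$\mathcal C_{H,k}=\{y\in\mathcal K:S_H(y)\le s_k\},\qquad s_k=2^{-k}\sinh r.$$
We measure the flatness of $\mathcal K$ by
$$\Phi(\mathcal K)=\sup_H\sum_{k\ge0}\min\{1,(\operatorname{diam}\mathcal C_{H,k})^2\}.$$

**Theorem 4.** (Proof in Appendices C.1 and C.2) For every $\mathcal K\subset\mathbb H^n$,
$$\frac{e^{\Phi(\mathcal K)/100}}{3\sinh R}\le\Lambda(\mathcal K)\le\frac{e^{\Phi(\mathcal K)}}{r}.$$
Hence $\mathcal K$ has a Slater description if and only if $\Phi(\mathcal K)<\infty$. Equivalently,
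$$\sup_H\int_0^1\big(\operatorname{diam}\{y\in\mathcal K:d(y,H)\le s\}\big)^2\,\frac{ds}s<\infty.$$

The threshold lies inside the class of strictly convex bodies.

**Corollary 4.** (Proof in Appendix C.3) For $q>0$ and sufficiently small $t_0>0$, consider
$$\mathcal K_q=\{x:\ |x|\le t_0,\ x_2\ge e^{-|x_1|^{-q}}\}$$
in the Klein model of $\mathbb H^2$. This strictly convex body has a Slater description if and only if $q<2$.

It follows that the power $2$ in the bound $e^{-C/\ell^2}$ of Theorem 1 is optimal.

## 7 Convex Bodies with Smooth Constraints

For smooth functions, the exponentially small gain of Theorem 1 becomes polynomial.

**Theorem 5.** (Proof in Appendix D.1) Under Assumption 2, let $f$ be convex and $L$-smooth on the $1/a$-neighborhood of $[x,y]$. Set $\eta=\min\{L/a,\ \max_{[x,y]}\|\nabla f\|\}$. Then
$$f(\operatorname{mid}(x,y))\le\max\{f(x),f(y)\}-\frac{\eta^2}{10^4L}\min\{1,a\,d(x,y)\}^4.$$
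The exponent $4$ cannot be lowered, even for real-analytic convex functions on $\mathbb H^n$.

**Theorem 6.** (Proof in Appendix D.2) Under Assumption 2, if $\mathcal K$ has a smooth description, then $\delta_{\mathcal K}(\ell)\ge c\ell^4$, where $c=c(a,R,G,L)>0$. Conversely, every $\mathcal K\subset\mathbb H^n$ with $\delta_{\mathcal K}(\ell)\ge c\ell^4$ for some $c>0$ has a smooth description.

Finally, consider RFW with line search. It computes
$$v_t\in\operatorname*{argmin}_{v\in\mathcal K}\langle\nabla f(x_t),\operatorname{Exp}_{x_t}^{-1}v\rangle$$
and lets $x_{t+1}$ minimize $f$ on $[x_t,v_t]$.

**Corollary 5.** (Proof in Appendix D.3) Under Assumption 2, suppose $\mathcal K$ has a smooth description. If $f$ is convex and smooth with $\nabla f\ne0$ on $\mathcal K$, then RFW satisfies $f(x_t)-\min_{\mathcal K}f=O(t^{-2})$.

The Euclidean analogue of this statement fails for polytopes (Canon and Cullum, 1968).

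## 8 Conclusion and Perspective

In negative curvature, convex sets and strictly feasible convex constraints are different classes of objects. A continuous convex gauge always exists, but its regularity is limited by the flatness of the boundary.

Some questions remain open. Our exact Lipschitz and smooth criteria use totally geodesic hyperplanes, and in variable negative curvature we have proved only necessary conditions. In $\mathbb H^n$ with $n\ge3$, the two bounds of Theorem 3 need not coincide. For positive definite matrices, Theorem 2 applies directly, while the obstructions apply to sections by totally geodesic hyperbolic planes through $p$. A full criterion there would have to account for the flat directions.

## References

- S. Alexander and R. Bishop. Convex-supporting domains on spheres. *Illinois J. Math.* 18, 1974.
- S. Alexander and R. Bishop. $\mathcal FK$-convex functions on metric spaces. *Manuscripta Math.* 110, 2003.
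- S. Alexander, V. Kapovitch and A. Petrunin. *Alexandrov Geometry: Foundations*. AMS, 2024.
- D. Azagra and J. Ferrera. Inf-convolution and regularization of convex functions on Riemannian manifolds of nonpositive curvature. *Rev. Mat. Complut.* 19, 2006.
- M. Bačák. *Convex Analysis and Optimization in Hadamard Spaces*. De Gruyter, 2014.
- M. Canon and C. Cullum. A tight upper bound on the rate of convergence of the Frank-Wolfe algorithm. *SIAM J. Control* 6, 1968.
- C. Criscitiello and N. Boumal. Curvature and complexity: better lower bounds for geodesically convex optimization. *COLT*, 2023.
- C. Criscitiello, H. Nieuwboer and M. Walter. Negative curvature obstructs the existence of good barriers for interior-point methods. arXiv:2604.07319, 2026.
- K. Diederich and J. E. Fornæss. Pseudoconvex domains: bounded strictly plurisubharmonic exhaustion functions. *Invent. Math.* 39, 1977a.
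- K. Diederich and J. E. Fornæss. Pseudoconvex domains: an example with nontrivial Nebenhülle. *Math. Ann.* 225, 1977b.
- R. Greene and H. Wu. On the subharmonicity and plurisubharmonicity of geodesically convex functions. *Indiana Univ. Math. J.* 22, 1973.
- H. Hirai, H. Nieuwboer and M. Walter. Interior-point methods on manifolds: theory and applications. *FOCS*, 2023.
- Z. Hu, G. Wang and J. Abernethy. Riemannian projection-free online learning. *NeurIPS*, 2023. arXiv:2305.19349.
- T. Kerdreux, A. d'Aspremont and S. Pokutta. Projection-free optimization on uniformly convex sets. *AISTATS*, 2021.
- N. Kleinjohann. Convex sets and sublevels of convex functions in Riemannian geometry. *Results Math.* 5, 1982.
- A. Kristály, C. Li, G. López-Acedo and A. Nicolae. What do "convexities" imply on Hadamard manifolds? *J. Optim. Theory Appl.* 170, 2016.
- K. Levy and A. Krause. Projection free online learning over smooth sets. *AISTATS*, 2019.
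- B. Liu. The Diederich–Fornæss index I: for domains of non-trivial index. *Adv. Math.* 353, 2019.
- A. Lytchak and A. Petrunin. About every convex set in any generic Riemannian manifold. *J. Reine Angew. Math.*, 2022. arXiv:2103.15189.
- Z. Mhammedi. Efficient projection-free online convex optimization with membership oracle. *COLT*, 2022.
- Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
- D. Scieur, D. Martínez-Rubio, T. Kerdreux, A. d'Aspremont and S. Pokutta. Strong convexity of sets in Riemannian manifolds. arXiv:2312.03583, 2023.
- M. Weber and S. Sra. Riemannian optimization via Frank-Wolfe methods. *Math. Program.* 199, 2023.

## A Omitted Proofs in Sections 3 and 4

Lemmas 4–8 are stated and proved in Appendix E.

### A.1 Proof of Lemma 1

If $h$ is a Slater description, then $h$ is Lipschitz on $\mathcal K$ and vanishes on $\partial\mathcal K$. So $\max\{0,1+h/|h(p)|\}$ is a Lipschitz gauge.

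Conversely, let $g$ be a $G$-Lipschitz gauge, so that $g-1\ge-G\rho$. Let $h=(g-1)_G$ be the extension from Lemma 6. A segment from $x\notin\mathcal K$ to $y\in\mathcal K$ meets $\partial\mathcal K$, so
$$d(x,y)\ge d(x,\mathcal K)+\rho(y).\tag{4}$$
Hence $h(x)\ge G\,d(x,\mathcal K)>0$ outside $\mathcal K$, while $h=g-1$ on $\mathcal K$. ∎

### A.2 Proof of Lemma 2

Let $y',z'$ be the nearest points of $\Gamma$ to $y,z$. We apply Reshetnyak's majorization theorem (Alexander et al., 2024) to the quadrilateral $yzz'y'$. It provides a convex, possibly degenerate, quadrilateral region $\bar y\bar z\bar z'\bar y'$ in the plane of curvature $-a^2$, and a $1$-Lipschitz map from this region to $\mathcal M$ that sends each side isometrically onto the corresponding side.

For the midpoints $w$ of $[y,z]$ and $\bar w$ of $[\bar y,\bar z]$, we obtain
$$d(w,\Gamma)\le d(\bar w,[\bar y',\bar z']).$$
If the right side is zero, we are done. Otherwise, take the line through the point of $[\bar y',\bar z']$ nearest to $\bar w$, perpendicular to the direction of $\bar w$. Let $s$ be the signed distance to this line, positive at $\bar w$, and put $\bar S=\frac1a\sinh(as)$.

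Since $s\le0$ on $[\bar y',\bar z']$, we have $\bar S(\bar y)\le S(y)$ and $\bar S(\bar z)\le S(z)$. Also $S(w)\le\bar S(\bar w)$. Finally, $\bar S''=a^2\bar S$, so $\bar S$ satisfies (2) with equality. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

Take $\Gamma=[x,y]$ and $A=\cosh(a\ell/4)$. Since $S(p)\le\frac1a\sinh aR$, we have $V(\lambda_0)\ge\frac12$.

A maximizer of $P_\lambda$ is at distance at least $\ell/2$ from one endpoint of $\Gamma$, and $P_\lambda=u\ge0$ at that endpoint. By (3), $V(A\lambda)\ge V(\lambda)/2$. With $k=\lceil\log(G/\lambda_0)/\log A\rceil$, monotonicity of $V$ gives
$$V(G)\ge V(A^k\lambda_0)\ge2^{-k-1}\ge\tfrac14(G/\lambda_0)^{-\log2/\log A}.$$

On the other hand, $u\le\max_\Gamma u+GS$. Since $u$ is concave and nonnegative,
$$V(G)\le\max_\Gamma u\le2u(\operatorname{mid}(x,y)).$$
This proves the inequality. For the modulus, take $u=1-g\le G\rho$ with $g$ a Lipschitz gauge, and use $\log\cosh(a\ell/4)\ge c\ell^2$ for $\ell\le2R$.

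For the corollary, suppose $x\ne y$ are minimizers with value $f^*$, and choose $p$ with $f(p)<f^*$. Let $\mathcal K=\{f\le f^*\}\cap\mathbb B_p(R)$, with $R$ large enough that $x,y\in\mathcal K$. The function $u=(f^*-f)/(f^*-f(p))$ satisfies the hypotheses of Theorem 1 but vanishes at $\operatorname{mid}(x,y)$. This is a contradiction. ∎

### A.4 Proof of Lemma 3

As $N\to\infty$,
$$\log\cosh(a\ell/N)\sim\frac{a^2\ell^2}{2N^2},\qquad-\log\cos(\pi/N)\sim\frac{\pi^2}{2N^2}.$$
We can therefore choose $N\ge3$ and $0<\epsilon<\min\{R,\ell/N\}$ such that $A=\cosh(a(\ell/N-\epsilon))$ satisfies $A^{-\mu}\le\cos(\pi/N)$.

Let $x_0,\dots,x_N$ divide $\Gamma$ into equal parts, and define
$$V_j(\lambda)=\max\{P_\lambda(y):y\in\mathcal K\cap\mathbb B_{x_j}(\epsilon)\}\ge0.$$
If $y\in\mathbb B_{x_{j-1}}(\epsilon)$ and $z\in\mathbb B_{x_{j+1}}(\epsilon)$, then $d(y,z)/2\ge\ell/N-\epsilon$. Joint convexity of the distance gives $\operatorname{mid}(y,z)\in\mathbb B_{x_j}(\epsilon)$. Thus (3) yields
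$$V_j(A\lambda)\ge\tfrac12\big(V_{j-1}(\lambda)+V_{j+1}(\lambda)\big),\qquad0<j<N.$$

The function $P_{\lambda_0}$ is concave, nonnegative at $x_j$, and at least $\frac12$ at $p$. Evaluating it a fraction $\epsilon/R$ of the way from $x_j$ to $p$ gives $V_j(\lambda_0)\ge\epsilon/(2R)$. By induction on $k$,
$$V_j(A^k\lambda_0)\ge\frac{\epsilon}{2R}\cos^k\Big(\frac\pi N\Big)\sin\frac{\pi j}N,\qquad0\le j\le N.$$
Given $\lambda\ge\lambda_0$, take the least $k\ge0$ with $A^k\lambda_0\ge\lambda$. Then
$$V(\lambda)\ge V_1(A^k\lambda_0)\ge\frac\epsilon{2R}\sin\Big(\frac\pi N\Big)\Big(\frac{A\lambda}{\lambda_0}\Big)^{-\mu}.\qquad∎$$

## B Omitted Proofs in Section 5

### B.1 Proof of Theorem 2

Fix a geodesic through an interior point of $\mathcal K$. In the formula for $u$, replace $\sinh b\rho$ by the upper support from Lemma 8. The result is an upper support for $u$. Its second derivative at the point is nonpositive by Lemma 7 with $\omega=\pi/(2R)$. By Lemma 4, $u$ is concave on the interior, and by continuity on all of $\mathcal K$.

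Since $\rho\le R$ and $\sinh br\ge br$,
$$\frac{u(y)}{u(p)}\le\Big(\frac{\sinh bR}{bR}\Big)^\alpha\Big(\frac{\rho(y)}r\Big)^\alpha.$$
The inequality $\sinh t\le te^{t^2/6}$ bounds the first factor by $e^{\pi^2/24}<2$. Lemma 5 now gives the Hölder estimate. ∎

### B.2 Proof of Theorem 3

**Part 1.** Let $\Gamma\subset\partial\mathcal K$ have length $\ell>0$, and let $g$ be a $\beta$-Hölder gauge. It suffices to treat $0<\beta<1$. The function $u=1-g$ satisfies $u\le CS^\beta$, so
$$V(\lambda)\le\sup_{s\ge0}(Cs^\beta-\lambda s)=C'\lambda^{-\beta/(1-\beta)}.$$
Comparing with Lemma 3 as $\lambda\to\infty$ gives $\beta/(1-\beta)\le\pi^2/(a\ell)^2$, as claimed.

**Part 2.** Fix $D'>D$ and $0<\omega<\pi/D'$. Put $\beta=\omega^2/(1+\omega^2)$.

There is $s\in(0,\sinh r]$ such that every cap $\mathcal K\cap\{S_H\le s\}$ lies in a ball $\mathbb B_{q_H}(D'/2)$. Otherwise, take counterexamples $H_i$ with heights tending to zero, and pass to a subsequence converging to a supporting hyperplane $H$. These caps eventually lie in any given neighborhood of $\mathcal K\cap H$, which is a contradiction.

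On the cap, define
$$u_H=\min\Big\{1,\ \Big(\frac{S_H}s\Big)^\beta\Big(\frac{\cos(\omega\,d(q_H,\cdot))}{\cos(\omega D'/2)}\Big)^{1-\beta}\Big\},$$
and set $u_H=1$ on the rest of $\mathcal K$. The second entry is at least $1$ where $S_H=s$, so $u_H$ is continuous.

Where $u_H=1$, the constant $1$ is an upper support. At all other interior points, Lemma 7 applies. Hence $u_H$ is concave by Lemma 4 and continuity.

The function $u=\inf_Hu_H$ is concave, and $u(p)=1$. Choosing $H$ at a boundary point nearest to $y$ gives $S_H(y)\le\sinh\rho(y)$, so $u\le C\rho^\beta$. By Lemma 5, $1-u$ is a $\beta$-Hölder gauge. Now let $\omega\uparrow\pi/D'$ and $D'\downarrow D$.

In $\mathbb H^2$, every face is a segment or a point, so we may take $D=\ell$. ∎

### B.3 Proof of Corollary 2

For $0<\beta<\alpha(\mathcal K)$, take a gauge with
$$1-g\le C\rho^\beta\le G(\rho+\epsilon),\qquad G=C\epsilon^{\beta-1}.$$
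By Lemma 6 and (4), the function $h=(g-1)_G$ is admissible. This gives the upper bound.

Conversely, let $h$ be admissible and $G$-Lipschitz, with $\epsilon\le r/2$. Moving a distance $2\epsilon$ along an outer normal from a boundary point reaches a point where $h>0$. Thus $u=-h\le2G\epsilon$ on $\partial\mathcal K$. It also follows that $G\ge1/(r+2\epsilon)\ge\lambda_0$, which settles the case $\ell=0$.

If $\ell>0$, let $\Gamma$ be a longest boundary segment. Then $u\le2G\epsilon+GS$, so Lemma 3 gives
$$cG^{-\mu}\le V(G)\le2G\epsilon.$$
Therefore $G\ge(c/(2\epsilon))^{1/(1+\mu)}$ for every $\mu>\pi^2/\ell^2$. ∎

### B.4 Proof of Corollary 3

**Lower bound.** We use two standard properties of barriers (Nesterov and Nemirovskii, 1994): concavity of $e^{-F/\theta}$ and logarithmic growth. We may assume $\theta\ge1$. Choose $p$ to be the minimizer of $F$, adjust $r$ and $R$ accordingly, and normalize $F(p)=0$.

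Since $(F')^2\le\theta F''$, the function $u=e^{-F/\theta}$ is concave. It extends continuously by zero to $\partial\mathcal K$.

Let $\phi$ be the restriction of $F$ to a unit-speed geodesic from $p$ that first reaches the boundary at a point $x$ and time $T$. The function $(\phi'')^{-1/2}$ is $1$-Lipschitz, and $\phi''$ is unbounded near $T$. Hence $\phi''(t)\ge(T-t)^{-2}$. Integrating twice gives $\phi(t)\ge-\log(1-t/T)-1$. In other words,
$$u(y)\le(e\tau)^{1/\theta}\qquad\text{at }y=\operatorname{Exp}_x(\tau\operatorname{Exp}_x^{-1}p).$$

Let $E\ge1$ be a common Lipschitz constant of the maps $\operatorname{Exp}_x$, $x\in\mathcal K$, on vectors of norm at most $2R$. The set $\operatorname{Exp}_x^{-1}\mathcal K$ is star-shaped about the origin and contains the ball of radius $r/E$ around $\operatorname{Exp}_x^{-1}p$. It therefore contains the ball of radius $\tau r/E$ around $\operatorname{Exp}_x^{-1}y$. Since $\operatorname{Exp}_x^{-1}$ is $1$-Lipschitz, $\rho(y)\ge\tau r/E$.

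Thus $u\le C\rho^{1/\theta}$. By Lemma 5, $1-u$ is a $1/\theta$-Hölder gauge, and Theorem 3 gives the bound.

**Upper bound.** Put $t=d(p,\cdot)$, $q=t^2/2$ and $\zeta=t\coth t$. Split each vector into its radial component $v_0$ and orthogonal part $v^\perp$. Then $\|v\|_q^2=v_0^2+\zeta\|v^\perp\|^2$, and
$$\nabla^3q(u,v,w)=\frac{d\zeta}{dt}u_0\langle v^\perp,w^\perp\rangle-(\zeta-1)\coth t\,\big(\langle u^\perp,v^\perp\rangle w_0+\langle u^\perp,w^\perp\rangle v_0\big).$$
Since $0\le d\zeta/dt\le1$ and $0\le\zeta-1\le t$, this has absolute value at most $3\|u\|_q\|v\|_q\|w\|_q$.

For a facet hyperplane $H$, let $\phi=-\log S_H$. Then $\nabla^2\phi=d\phi\otimes d\phi-\langle\cdot,\cdot\rangle$, and
$$\nabla^3\phi(u,v,w)=2d\phi(u)d\phi(v)d\phi(w)-\langle u,v\rangle d\phi(w)-\langle u,w\rangle d\phi(v).$$
For $F_H=\phi+2q$, we have $\|v\|_{F_H}^2\ge d\phi(v)^2+\|v\|_q^2$. Consequently,
$$|\nabla^3F_H(u,v,w)|\le10\|u\|_{F_H}\|v\|_{F_H}\|w\|_{F_H},\qquad dF_H(v)^2\le(1+4R^2)\|v\|_{F_H}^2.$$
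By Cauchy–Schwarz, $25\sum_HF_H$ is a $25m(1+4R^2)$-barrier. For a triangle, take $m=3$ and $R=\ell$. ∎

## C Omitted Proofs in Section 6

For a fixed $H$, abbreviate
$$S=S_H,\quad\mathcal C_k=\mathcal C_{H,k},\quad\ell_k=\min\{1,\operatorname{diam}\mathcal C_k\},\quad\Phi_H=\sum_{k\ge0}\ell_k^2.$$
The sequence $\ell_k$ is nonincreasing, and $s_0\le S(p)\le\sinh R$. Cap diameters are bounded and monotone in the height, so dyadic decomposition gives the equivalence of the two finiteness conditions in Theorem 4.

### C.1 Proof of Theorem 4: the Lower Bound

Let $g$ be a $G$-Lipschitz gauge, and put $u=1-g$. Since $u\le G\rho\le GS$, the inequality $V(\lambda)>0$ implies $\lambda<G$.

Starting from $\lambda_0=1/(2\sinh R)$, define
$$A_j=\cosh(\ell_{3j+1}/4)\le2,\qquad\lambda_{j+1}=A_j\lambda_j.$$
We claim that $V(\lambda_j)\ge\lambda_js_{3j}$ for all $j$. For $j=0$, we have $V(\lambda_0)\ge\frac12\ge\lambda_0s_0$.

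For the induction step, let $y$ maximize $P_{\lambda_j}$. Some $z\in\mathcal C_{3j+1}$ has $d(y,z)\ge\ell_{3j+1}/2$, and $P_{\lambda_j}(z)\ge-\lambda_js_{3j+1}$. By (3),
$$V(\lambda_{j+1})\ge\tfrac12\lambda_j(s_{3j}-s_{3j+1})=\tfrac14\lambda_js_{3j}\ge\lambda_{j+1}s_{3j+3}.$$

Therefore $G>\lambda_j$ for every $j$. For $0\le t\le1$ we have $\log\cosh(t/4)\ge t^2/33$. By monotonicity, $\sum_j\ell_{3j+1}^2\ge(\Phi_H-1)/3$. Hence
$$G\ge\frac{e^{(\Phi_H-1)/99}}{2\sinh R}\ge\frac{e^{\Phi_H/100}}{3\sinh R}.$$
Take the supremum over $H$. ∎

### C.2 Proof of Theorem 4: the Upper Bound

Assume $\Phi=\Phi(\mathcal K)<\infty$. Fix $H$ and a point $x\in\mathcal K\cap H$. Let $k_0$ be the first index with $\operatorname{diam}\mathcal C_k\le1$. Define slopes
$$\sigma_k=\frac1{s_0}\prod_{j<k}(1+\ell_j^2).$$
They satisfy $\sigma_{k_0}s_{k_0}=1$ and $\sigma_k\le e^\Phi/s_0$. For $k\ge k_0$, define on $\mathcal C_k$
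$$w_k=\sigma_kS+\tfrac12\sigma_ks_k\big(\ell_k^2-d(x,\cdot)^2\big).$$
These functions have three properties:
$$w_k''\le\sigma_k(S-s_k)\le0,\qquad w_k\ge\sigma_kS,\qquad w_k\le\sigma_{k+1}S\ \text{ where }S\ge s_{k+1}.\tag{5}$$

**Gluing.** Start with $v_{k_0-1}=1$. Set $v_k=\min\{v_{k-1},w_k\}$ on $\mathcal C_k$, and $v_k=v_{k-1}$ elsewhere.

On $\{S=s_k\}$ we have $w_k\ge v_{k-1}$. For $k=k_0$, this holds because $w_{k_0}\ge1$ there. For $k>k_0$, (5) gives $w_k\ge\sigma_ks_k\ge w_{k-1}\ge v_{k-1}$. Hence $v_k$ is continuous.

At a point where $v_k=v_{k-1}$, the function $v_{k-1}$ is an upper support for $v_k$. At any other point, $S<s_k$ and $w_k$ is an upper support. By Lemma 4 and induction, every $v_k$ is concave. So is the decreasing limit $u_H$, which satisfies $0\le u_H\le1$ and $u_H(p)=1$.

**Growth.** We claim that $u_H\le e^\Phi S/s_0$. There are three cases.

- If $S\ge s_{k_0}$, then $u_H\le1\le\sigma_{k_0}S$.
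- If $s_{k+1}\le S\le s_k$ with $k\ge k_0$, the claim follows from (5).
- If $S=0$, then $u_H\le w_k\le\sigma_ks_k/2\to0$.

Now let $u=\inf_Hu_H$. Choosing $H$ at a nearest boundary point gives
$$u\le\min\Big\{1,\ e^\Phi\frac{\sinh\rho}{\sinh r}\Big\}\le\frac{e^\Phi}r\rho.$$
By Lemma 5, $1-u$ is an $e^\Phi/r$-Lipschitz gauge. ∎

### C.3 Proof of Corollary 4

Let $f(t)=e^{-|t|^{-q}}$, with $f(0)=0$. Take $t_0\le\frac12$ small enough that $|f'|\le1$ and $f''\ge f$ on $[-t_0,t_0]$. Euclidean and hyperbolic distances are comparable on $\mathcal K_q$. The constants below may depend on $q$, $t_0$ and $p$.

For $H=\{x_2=0\}$ and large $k$, the cap $\mathcal C_k$ contains the points $(\pm t,f(t))$ with $f(t)=c2^{-k}$. Thus $\ell_k\ge c'k^{-1/q}$, and $\Phi=\infty$ when $q\ge2$.

For the converse, let $y,z\in\mathcal K_q$ have Euclidean distance $D$ and Euclidean midpoint $w$. Then $t_0-|w|\ge cD^2$. The function $\phi(x)=x_2-f(x_1)$ is concave and Lipschitz in the Euclidean sense, and we bound $\phi(w)$ in two cases.

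- If $|y_1-z_1|\le D/4$, then $|\phi(y)-\phi(z)|\ge D/2$. Hence $\phi(w)\ge D/4$.
- Otherwise, put $h=|y_1-z_1|/2\ge D/8$. On one outer quarter of $[w_1-h,w_1+h]$ we have $|t|\ge h/2$, so
$$\phi(w)\ge\frac12\int_{w_1-h}^{w_1+h}(h-|t-w_1|)f''(t)\,dt\ge\frac{h^2}{16}f(h/2).$$

In both cases $\rho(w)\ge e^{-CD^{-q}}$. Caps are convex, so $y,z\in\mathcal C_{H,k}$ implies $\rho(w)\le s_k$. Therefore $\operatorname{diam}\mathcal C_{H,k}\le C'k^{-1/q}$ for large $k$, uniformly in $H$. This gives $\Phi<\infty$ when $q<2$. ∎

## D Omitted Proofs in Section 7

### D.1 Proof of Theorem 5

Normalize $\max\{f(x),f(y)\}=0$, and put $\epsilon=-f(\operatorname{mid}(x,y))$. By convexity, $-2\epsilon\le f\le0$ on $\Gamma=[x,y]$.

Let $z$ maximize $\|\nabla f\|$ on $\Gamma$, with value $G$. We may assume $G>0$. Define
$$\tau=\min\{1,a\,d(x,y)\},\qquad\vartheta=\frac{\tau^2}{35},\qquad s=\frac{\vartheta\eta}L,\qquad z'=\operatorname{Exp}_z\Big(-s\frac{\nabla f(z)}G\Big).$$
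Then $as\le\vartheta$, and smoothness gives $f(z')\le-sG+Ls^2/2$.

One endpoint of $\Gamma$ is at distance at least $d(x,y)/2$ from $z'$. Let $w$ be the midpoint of $z'$ and that endpoint. By convexity,
$$f(w)\le-sG/2+Ls^2/4.\tag{6}$$
By Lemma 2,
$$d(w,\Gamma)\le\frac{\sinh(as)}{2a\cosh(\tau/4)}\le\frac s2\cdot\frac{1+\vartheta^2}{1+35\vartheta/32}\le\frac s2(1-\vartheta).$$
The last step holds because $\vartheta\le3/67$.

The gradient inequality at the point of $\Gamma$ nearest to $w$ gives $f(w)\ge-2\epsilon-Gs(1-\vartheta)/2$. Combining this with (6) and $G\ge\eta$,
$$2\epsilon\ge\frac{\eta s\vartheta}2-\frac{Ls^2}4=\frac{\vartheta^2\eta^2}{4L}.$$
Thus $\epsilon\ge\eta^2\tau^4/(9800L)$.

**Sharpness.** Take a hyperplane $H\subset\mathbb H^n$ and a point $o\in H$. Put
$$Q=\cosh d(o,\cdot)-1,\qquad W=S_H+Q/2,\qquad f=W^2-S_H.$$
Since $W''=W+\frac12$, we get $f''=2(W')^2+2W^2+Q/2\ge0$. Moreover, $f(o)=0$ and $\|\nabla f(o)\|=1$. On $H$, we have $f=Q^2/4\sim d(o,\cdot)^4/16$. Short segments of $H$ centered at $o$ therefore have a gain of exactly fourth order. ∎

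### D.2 Proof of Theorem 6

**Necessity.** Let $x,y\in\mathcal K$ be at distance $\ell$, with midpoint $w$. If $h_i(w)>-\frac12$, then convexity and $h_i(p)\le-1$ give $\|\nabla h_i(w)\|\ge1/(2R)$. Put $\eta=\min\{L/a,1/(2R)\}$. By Theorem 5, for every $i$,
$$-h_i(w)\ge\min\Big\{\frac12,\ \frac{\eta^2\min\{1,a\ell\}^4}{10^4L}\Big\}.$$
The function $\sup_ih_i$ is $G$-Lipschitz near $\mathcal K$ and vanishes on $\partial\mathcal K$. So $G\rho(w)$ is at least the right side. Since $\ell\le2R$, the claim follows.

**Sufficiency.** Work on $B=\mathbb B_p(R+2)$. Put $\omega=1/(2R+2)$ and $\beta=\omega^2/(1+\omega^2)$, and define
$$\chi(z)=\begin{cases}z,&z\le1,\\ \big(1+(z-1)/\beta\big)^\beta,&z\ge1.\end{cases}$$
This function is increasing and concave, has a Lipschitz derivative, and satisfies
$$\omega^2\big(\chi(z)-z\chi'(z)\big)=\max\{z-1,0\}\,\chi'(z).\tag{7}$$

For each supporting hyperplane $H$, choose $x\in\mathcal K\cap H$ and put $\psi=\cos(\omega\,d(x,\cdot))$. On $B$, we have $\frac12\le\psi\le1$. For a small $\epsilon>0$ to be chosen independently of $H$, define
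$$z=\frac{1+S_H/\epsilon}{\psi},\qquad u_H=\psi\,\chi(z)-1.$$

*Concavity.* At a point where $z=z_0$, concavity of $\chi$ provides the upper support
$$\chi'(z_0)(1+S_H/\epsilon)+\big(\chi(z_0)-z_0\chi'(z_0)\big)\psi-1.$$
At that point, $S_H''/\epsilon=z_0\psi-1\le\psi(z_0-1)$, and $\psi''\le-\omega^2\psi$ by Lemma 7. By (7), the support has nonpositive second derivative. Hence $u_H$ is concave on $B$.

*Sign.* The inequality $u_H\ge0$ is equivalent to
$$S_H/\epsilon\ge\beta\psi^{1-1/\beta}+(1-\beta)\psi-1.$$
The right side and its derivative in $\psi$ vanish at $\psi=1$. It is therefore at most $C(1-\psi)^2\le C'd(x,\cdot)^4$. For $y\in\mathcal K$,
$$S_H(y)\ge2S_H(\operatorname{mid}(x,y))\ge2\rho(\operatorname{mid}(x,y))\ge2c\,d(x,y)^4.$$
So $u_H\ge0$ on $\mathcal K$ once $\epsilon\le2c/C'$. Decreasing $\epsilon$ further gives $u_H(p)\ge\frac12\chi(1+r/\epsilon)-1\ge1$. Finally, $u_H\le S_H/\epsilon$, so $u_H<0$ on the far side of $H$.

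The functions $S_H$ and $\psi$ are bounded in $C^2(B)$ uniformly in $H$. Hence the $u_H$ are uniformly Lipschitz and smooth. Extend each $-u_H$ from $B$ to a convex $h_H$ on $\mathbb H^n$ by Lemma 6. The convex set $\bigcap_H\{h_H\le0\}$ meets $B$ exactly in $\mathcal K$. Since $\mathcal K\subset\operatorname{int}B$, it equals $\mathcal K$. ∎

### D.3 Proof of Corollary 5

Let $f$ be $L_f$-smooth, with $\|\nabla f\|\ge\eta>0$ on $\mathcal K$. Write
$$\Delta_t=f(x_t)-\min_{\mathcal K}f,\qquad\ell=d(x_t,v_t),\qquad\mathcal G=-\langle\nabla f(x_t),\operatorname{Exp}_{x_t}^{-1}v_t\rangle\ge\Delta_t.$$
We may assume $\Delta_t>0$. By Theorem 6, $\mathcal K$ contains the ball of radius $c\ell^4\le R$ around $\operatorname{mid}(x_t,v_t)$. With $E$ as in Appendix B.4, the vector
$$\tfrac12\operatorname{Exp}_{x_t}^{-1}v_t-\frac{c\ell^4}E\frac{\nabla f(x_t)}{\|\nabla f(x_t)\|}$$
therefore lies in $\operatorname{Exp}_{x_t}^{-1}\mathcal K$. Optimality of $v_t$ gives $\mathcal G\ge\mathcal G/2+c\eta\ell^4/E$, so $\ell^2\le C\sqrt{\mathcal G}$.

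By smoothness, line search and $\Delta_t\le\Delta_0$,
$$\Delta_t-\Delta_{t+1}\ge\min\Big\{\frac{\mathcal G}2,\frac{\mathcal G^2}{2L_f\ell^2}\Big\}\ge c'\Delta_t^{3/2}.$$
Thus $\Delta_{t+1}^{-1/2}\ge\Delta_t^{-1/2}+c'/2$, and $\Delta_t=O(t^{-2})$. ∎

## E Technical Lemmas

An *upper support* for a function at a point is a function that dominates it nearby and agrees with it at that point.

**Lemma 4.** A continuous function $\phi$ on an interval is concave if, at each interior point, it has an upper support that is either concave or $C^2$ with nonpositive second derivative at that point.

*Proof.* A concave support can be replaced by an affine one. If $\phi$ is not concave, then $\phi(t)-l(t)-\epsilon t^2$ has an interior local minimum for some affine $l$ and some $\epsilon>0$. Every $C^2$ upper support at that point has second derivative at least $2\epsilon$. ∎

**Lemma 5.** Let $u$ be concave on $\mathcal K$ with $0\le u\le C\rho^\beta$, where $0<\beta\le1$. Then $|u(x)-u(y)|\le C\,d(x,y)^\beta$.

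*Proof.* Extend the geodesic from $y$ through $x$ to its last point $z\in\mathcal K$, which lies on $\partial\mathcal K$. Let $w\in[z,y]$ satisfy $d(z,w)=d(x,y)$. Increments of a concave function are nonincreasing, so $u(y)-u(x)\le u(w)-u(z)\le C\,d(x,y)^\beta$. Now exchange $x$ and $y$. ∎

**Lemma 6** (cf. Azagra and Ferrera, 2006)**.** Let $\phi$ be continuous and convex on a compact convex set $\mathcal C$. Then
$$\phi_G(x)=\min_{y\in\mathcal C}\{\phi(y)+G\,d(x,y)\}$$
is convex and $G$-Lipschitz on $\mathcal M$. On $\mathcal C$ we have $\phi_G\le\phi$, with equality if $\phi$ is $G$-Lipschitz.

*Proof.* The expression being minimized is jointly convex in $(x,y)$ and $G$-Lipschitz in $x$. The last two claims follow by comparison with $y=x$. ∎

**Lemma 7.** The smooth function $\psi=\cos(\omega\,d(q,\cdot))$ satisfies $\psi''\le-\omega^2\psi$ wherever $\omega\,d(q,\cdot)<\pi/2$. If also $\sigma>0$ and $\sigma''\le b^2\sigma$ at such a point, then $(\sigma^\beta\psi^{1-\beta})''\le0$ there, for $\beta=\omega^2/(\omega^2+b^2)$.

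*Proof.* Write $d=d(q,\cdot)$. Away from $q$, the inequalities $d''\ge(1-d'^2)/d$ and $\tan t\ge t$ give
$$\psi''\le-\omega^2\psi\,d'^2-\frac{\omega\sin\omega d}d(1-d'^2)\le-\omega^2\psi.$$
This extends to $q$ by continuity. For $u=\sigma^\beta\psi^{1-\beta}$,
$$\frac{u''}u=\beta\frac{\sigma''}\sigma+(1-\beta)\frac{\psi''}\psi-\beta(1-\beta)\Big(\frac{\sigma'}\sigma-\frac{\psi'}\psi\Big)^2\le\beta b^2-(1-\beta)\omega^2=0.\qquad∎$$

**Lemma 8.** Under Assumption 1, let $\gamma$ be a unit-speed geodesic with $y=\gamma(0)\in\operatorname{int}\mathcal K$. Then $\sinh(b\,\rho\circ\gamma)$ has a smooth upper support $\sigma$ at $0$ with $\sigma''(0)\le b^2\sigma(0)$.

*Proof.* Put $D=\rho(y)$. Let $c:[0,D]\to\mathcal K$ be the unit-speed segment from a nearest boundary point $x$ to $y$.

There is a unit vector $\nu$ with $\langle\nu,\operatorname{Exp}_x^{-1}z\rangle\ge0$ for all $z\in\mathcal K$. To obtain it, take a limit of the variational inequalities for the projections of exterior points converging to $x$. Since $\mathbb B_y(D)\subseteq\mathcal K$, necessarily $\nu=\dot c(0)$. Interior points satisfy the inequality strictly, so $\operatorname{Exp}_x\xi\notin\operatorname{int}\mathcal K$ whenever $\xi\perp\dot c(0)$.

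Write $\dot\gamma(0)=v_0\dot c(D)+v^\perp$, and extend $v^\perp$ along $c$ by parallel transport. Define
$$W(t)=\frac tDv_0\,\dot c(t)+\frac{\cosh bt}{\cosh bD}\,v^\perp.$$
Let $\mathcal L(\epsilon)$ be the length of the curve $t\mapsto\operatorname{Exp}_{c(t)}(\epsilon W(t))$. This curve joins a non-interior point to $\gamma(\epsilon)$. Hence $\rho(\gamma(\epsilon))\le\mathcal L(\epsilon)$ for small $\epsilon$, with equality at $\epsilon=0$.

The endpoint curves are geodesics, so the variation formulas give $\mathcal L'(0)=v_0$ and
$$\mathcal L''(0)\le\int_0^D\big(\|D_tW^\perp\|^2+b^2\|W^\perp\|^2\big)\,dt=b\tanh(bD)(1-v_0^2).$$
The function $\sigma=\sinh(b\mathcal L)$ therefore satisfies $\sigma''(0)\le b^2\sinh(bD)$. ∎
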